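\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Notation}{Notation}
\newtheorem{Observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TE}{\mathbb{T}}
\newcommand{\GC}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hX}{\overleftarrow{X}}
\newcommand{\hY}{\overleftarrow{Y}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The Large-Population Limit of Continuous-Time Transfer Entropy}
\author{Claude}
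\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Transfer entropy (TE) is one half of Granger causality for Gaussian processes, and the sum of many weakly dependent processes is nearly Gaussian. However, TE is not continuous under convergence in law, and the usual Gaussian approximation is known to fail for some large reaction networks. We determine the limit of the continuous-time TE between the sums of $n$ copies of a pair of processes whose destination is a jump process. For independent copies we assume only a finite variance condition on the jump rate, and the history windows may be infinite. We also treat smooth mean-field interaction with bounded rates on a finite time horizon. In both cases the limit is one half of a Granger causality whose regressors are the \emph{additive statistics} of the histories. We prove that these statistics are linear under nondegeneracy conditions which cover stationary Hawkes processes and, for finite windows, all spike trains with intensities bounded above and below. An example shows that some such condition is needed. As applications we obtain the high-intensity limit for a thinned and randomly lagged Poisson process in Poisson noise, and we prove the reaction-based formula predicted for a basic model of gene expression.
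\end{abstract}

\section{Introduction}

Directed dependence between time series is commonly measured in one of two ways. Granger causality \cite{granger,geweke} compares the errors of two linear predictors and can be computed from covariances. Transfer entropy \cite{schreiber}, abbreviated ``TE'', compares two conditional distributions. It detects dependence of every kind but is far harder to compute. Barnett, Barrett, and Seth \cite{bbs} showed that for Gaussian variables TE is exactly half of Granger causality; see \cite{bs,newton} for the Gaussian theory in continuous time, and \cite{tian} for a leading-order relation between the two measures for weakly correlated pulse trains.

Spinney, Prokopenko, and Lizier \cite{spl} extended TE to jump processes in continuous time. Cooper and Edgar \cite{ce} gave a measure-theoretic development of this extension and applied it to a lagged Poisson process. They closed by naming superposition, thinning, and random lagging among the operations whose effect on TE remains to be understood. Superposition is the subject of this paper. Multi-unit spike trains, molecule counts, and streams of messages are all sums over large populations, and after scaling they are close to Gaussian. One would like to know whether the TE between two such signals has a limit as the population grows, and whether that limit is the one given by Granger causality.

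The central limit theorem does not answer either question, because conditional expectations need not converge when joint laws do. The difficulty occurs in practice. For biochemical networks, the Gaussian information rate of Tostevin and ten Wolde \cite{tw} was found to disagree with the true rate even at large copy numbers \cite{mz,rtw}. Moor, Tjalma, Reinhardt, ten Wolde, and Zechner \cite{moor} proposed a Gaussian approximation that keeps the reaction channels separate, and found it to be accurate for linear networks. Theirs is the closest earlier work. Convergence of filters under diffusion approximation has also been proved under structural hypotheses on the signal and the observation \cite{lr,goggin}. We are not aware of an earlier general limit theorem for TE.

Section \ref{sec:main} contains our main result, Theorem \ref{thm:main}. For independent units whose jump rates satisfy a finite variance condition, the TE rate between the pooled processes converges to half of a Granger causality rate. No Markov, stationarity, mixing, or weak coupling assumption is made. The regressors in this Granger causality are those statistics of a unit whose population total can be read from the pooled history, which we call additive. Theorem \ref{thm:mf} in Section \ref{sec:mf} extends the result to units with bounded rates which start independently and interact smoothly through a mean field over a finite time interval.

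In Section \ref{sec:id} we give three nondegeneracy conditions, each of which forces additive statistics to be linear in the event counts and initial values (Theorem \ref{thm:id}). Under them the equivalence of \cite{bbs} holds in the limit, however nonlinear the individual units are, provided that each type of jump is counted separately. Precisely timed spike patterns can destroy the equivalence, and Theorem \ref{thm:main} then supplies the correct value. Sections \ref{sec:lag} and \ref{sec:crn} compute the limit for a randomly lagged Poisson process and for a network studied in \cite{tw,moor}. We finish with some open questions.

\section{Transfer Entropy between Pooled Processes}

Let $X$ be a jump process with values in a Polish abelian group $\Sigma$. Its paths are right-continuous step functions with finitely many jumps in bounded intervals, and $N(du,dz)$ denotes the point measure of its jump times and jump sizes. Let $Y$ be any process with values in a Polish abelian group. A finite state space is accommodated by identifying its elements with the basis vectors of $\mathbb{Z}^d$.

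Fix a time $t$ and window lengths $s,r\in(0,\infty]$. The history $\hX$ is either the \emph{path history} $(X_u)_{t-s\le u<t}$ or the \emph{event history}, which is the restriction of $N$ to that window. The history $\hY$ is defined in the same way with $r$ in place of $s$. Windows are cut off at the starting time of the processes, if there is one. We assume that $X$ has no fixed jump times, and we assume the same of $Y$ whenever its events are used.

\begin{definition}\label{def:rate}
Let $\cG_t$ be a $\sigma$-algebra for which both histories are measurable, and let $\nu$ be a $\sigma$-finite measure on $\Sigma$. A nonnegative, jointly measurable family $\lambda_t(z)$ of $\cG_t$-measurable variables is a \emph{rate} of $X$ at $t$ if, for each Borel set $B$,
$$
\frac1{\Delta t}\E\big[N([t,t+\Delta t)\times B)\,\big|\,\cG_t\big]\longrightarrow\int_B\lambda_t(z)\,\nu(dz)\quad\text{in }L^1\text{ as }\Delta t\downarrow0 .
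$$
\end{definition}

By Lebesgue's differentiation theorem, a locally integrable stochastic intensity is a rate at almost every $t$. It is a rate at every $t$ where it is $L^1$-continuous. The conditional transition rates are
$$
\widehat\psi_t(z)=\E\big[\lambda_t(z)\,\big|\,\hX,\hY\big],\qquad \overline\psi_t(z)=\E\big[\lambda_t(z)\,\big|\,\hX\big],
$$
and they do not depend on the choice of $\cG_t$. Jointly measurable versions are understood throughout. We take as our definition the expected value of the jump formula of \cite[Proposition 3]{spl}; compare \cite[Section 9]{ce}.

\begin{definition}
The \emph{TE rate} from $Y$ to $X$ at $t$ is
\begin{equation}\label{eq:TE}
\TE^{(s,r)}_{Y\to X}(t)=\int_\Sigma\E\left[\widehat\psi_t(z)\log\frac{\widehat\psi_t(z)}{\overline\psi_t(z)}\right]\nu(dz).
\end{equation}
The \emph{expected pathwise TE} (EPT) over an interval is the integral of this rate.
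\end{definition}

We call the sample point $\xi$ underlying $(X,Y)$ a \emph{unit} and denote its law by $P$. A unit may have any number of hidden components. For independent units $\xi_1,\dots,\xi_n$ define the \emph{pooled processes} and their TE rate by
$$
X^{(n)}=\sum_{i=1}^nX(\xi_i),\qquad Y^{(n)}=\sum_{i=1}^nY(\xi_i),\qquad \TE_n(t)=\TE^{(s,r)}_{Y^{(n)}\to X^{(n)}}(t).
$$

\begin{Observation}\label{obs:pool}
Distinct units almost surely never jump together. Hence $X^{(n)}$ has rate $\sum_i\lambda_t(z)(\xi_i)$. Moreover, if $O$ is $\hX$ or the pair $(\hX,\hY)$, then $O$ takes values in a commutative semigroup with measurable addition, and the corresponding pooled history is
$$
S_n=O(\xi_1)+\dots+O(\xi_n).
$$
This is the only structural property of histories used in Theorems \ref{thm:main} and \ref{thm:mf}.
\end{Observation}

\section{Additive statistics and Granger causality}

\begin{Notation}
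Let $\cH$ be real $L^2(P)$ modulo constants, with covariance as its inner product, so that $\|F\|^2=\Var F$. We write $\Pi_{\mathcal U}$ for the orthogonal projection onto a closed subspace $\mathcal U$, and we put
$$
W_nF=n^{-1/2}\sum_{i=1}^n\big(F(\xi_i)-\E F\big),\qquad m_t(z)=\E\lambda_t(z).
$$
We use the convention $0/0=0$. The letters $c$ and $C$ denote positive constants.
\end{Notation}

\begin{definition}
A statistic $G\in\cH$ is \emph{additive} for the history $O$ if, for every $k\ge1$, the sum $G(\xi_1)+\dots+G(\xi_k)$ is almost surely a measurable function of $S_k$.
\end{definition}

The additive statistics form a closed subspace $\cA$ of $\cH$. The histories $\hX$ and $(\hX,\hY)$ give subspaces $\cA_X\subset\cA_{XY}$.

\begin{definition}
Suppose a history is written as $(\zeta,\eta)$. Here $\zeta\in\mathbb{Z}^d$ lists the initial values of the paths and is absent for event histories, while $\eta$ is the point measure of visible jumps, marked by the jump sizes of the observed processes. A statistic is \emph{linear} if it lies in the closure in $\cH$ of the square-integrable variables $v\cdot\zeta+\int g\,d\eta$, where $g$ is bounded and vanishes outside a bounded time interval.
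\end{definition}

We denote these spaces by $\cL_X\subset\cL_{XY}$. Linear statistics are clearly additive.

\begin{definition}\label{def:GC}
The \emph{additive Granger causality rate} is
\begin{equation}\label{eq:GC}
\GC^{\rm add}(t)=\int_\Sigma\frac{\|\Pi_{\cA_{XY}}\lambda_t(z)\|^2-\|\Pi_{\cA_X}\lambda_t(z)\|^2}{m_t(z)}\,\nu(dz).
\end{equation}
The \emph{linear Granger causality rate} $\GC^{\rm lin}(t)$ is defined by the same formula with $\cL$ in place of $\cA$.
\end{definition}

\begin{Observation}
The quantity $\GC^{\rm lin}$ is the usual continuous-time Granger causality \cite{bs} of the event counts. Indeed, let $X$ be a counting process whose increment over $[t,t+\Delta t)$ has variance $v=m_t\Delta t+o(\Delta t)$, and suppose the limit in Definition \ref{def:rate} holds in $L^2$. Regression of the increment on $\mathcal U=\cL_X$ or $\cL_{XY}$ leaves the residual variance
$$
v-(\Delta t)^2\|\Pi_{\mathcal U}\lambda_t\|^2+o\big((\Delta t)^2\big).
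$$
The logarithm of the ratio of the two residual variances is therefore $\GC^{\rm lin}(t)\Delta t+o(\Delta t)$. Pooling independent units multiplies all covariances by $n$ and leaves this ratio unchanged.
\end{Observation}

\section{Obtaining Granger causality as a limit of TE}\label{sec:main}

Three lemmas precede the main theorem. The first two describe conditioning on $S_n$. Classical results of this type, such as \cite{holst,zabell}, use Fourier analysis in finite dimensions. We use instead the observation that a function of a sum which is correlated with the individual summands must nearly satisfy Cauchy's functional equation. This idea comes from Fisher information proofs of the central limit theorem \cite{brown,jb}; see also \cite{dks}.

\begin{lemma}\label{lem:hoef}
Let $n\ge2$, and let $Z$ be a symmetric complex function of $\xi_1,\dots,\xi_n$ with $\E|Z|^2\le1$. Put $G(\xi_1)=\sqrt n\,(\E[Z|\xi_1]-\E Z)$. Then $\E|G|^2\le1$, and for $k\le n$,
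$$
\E\Big|\sqrt n\,\big(\E[Z|\xi_1,\dots,\xi_k]-\E Z\big)-\sum_{i=1}^kG(\xi_i)\Big|^2\le\frac{k(k-1)}{n-1}.
$$
\end{lemma}

\begin{proof}
The Hoeffding decomposition \cite{hoeffding} writes $Z$ as a sum of orthogonal components indexed by subsets of $\{1,\dots,n\}$. By symmetry, the components of order $j$ have a common squared norm $\sigma_j^2$, and $\sum_j\binom nj\sigma_j^2\le1$. We have $\E|G|^2=n\sigma_1^2$, and the displayed expectation equals $n\sum_{j\ge2}\binom kj\sigma_j^2$. Finally, $\binom kj\le\frac{k(k-1)}{n(n-1)}\binom nj$ for $j\ge2$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $\Pi$ be the projection onto the additive statistics of a history $O$. For every $F\in\cH$, the following limits hold in $L^2$:
\begin{gather}
\E[W_nF\,|\,S_n]-W_n\Pi F\to0,\label{eq:mean}\\
\E\big[e^{\ii W_nF}\,\big|\,S_n\big]-\exp\big(\ii W_n\Pi F-\tfrac12\|F-\Pi F\|^2\big)\to0.\label{eq:char}
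\end{gather}
\end{lemma}

\begin{proof}
Since $W_n\Pi F$ is a function of $S_n$, we may assume $\Pi F=0$ and $\E F=0$. Let $g_n$ be any complex function of $S_n$ with $\E|g_n|^2\le1$, and put $u_n(\theta)=\E[g_ne^{\ii\theta W_nF}]$. Then $|u_n|\le1$ and $|u_n'|\le\|F\|$. We claim that for every real $\theta$,
\begin{equation}\label{eq:ode}
u_n'(\theta)+\theta\|F\|^2u_n(\theta)\to0 .
\end{equation}

Apply Lemma \ref{lem:hoef} to $Z_n=g_ne^{\ii\theta W_nF}$, obtaining $G_n$. By symmetry $u_n'(\theta)=\ii\,\E[G_nF]$. By weak compactness, it suffices to prove \eqref{eq:ode} along subsequences on which $u_n(\theta)\to u$ and $G_n\to G$ weakly in $L^2(P)$.

Fix $k$, and put $F_k=F(\xi_1)+\dots+F(\xi_k)$ and $e_n=\exp(-\ii\theta F_k/\sqrt n)$. The variable $e_nZ_n$ depends on the first $k$ units only through $S_k$. Hence $V_n=e_n\E[Z_n|\xi_1,\dots,\xi_k]$ is a function of $S_k$. Now
$$
\sqrt n\,(V_n-u_n(\theta))=e_n\sqrt n\,\big(\E[Z_n|\xi_1,\dots,\xi_k]-\E Z_n\big)+u_n(\theta)\sqrt n\,(e_n-1).
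$$
Since $|e_n|=1$ and $e_n\to1$ pointwise, Lemma \ref{lem:hoef} shows that the first term converges weakly to $\sum_{i\le k}G(\xi_i)$. The second converges in $L^2$ to $-\ii\theta uF_k$. The functions of $S_k$ form a weakly closed subspace, so $\sum_{i\le k}(G-\ii\theta uF)(\xi_i)$ is a function of $S_k$.

As $k$ was arbitrary, the real and imaginary parts of $G-\ii\theta uF$ are additive. They are thus orthogonal to $F$, which gives $\E[GF]=\ii\theta u\|F\|^2$ and proves \eqref{eq:ode}.

At $\theta=0$, \eqref{eq:ode} says that $\E[g_nW_nF]\to0$. Next, multiply \eqref{eq:ode} by $e^{\theta^2\|F\|^2/2}$ and integrate over $[0,1]$. Bounded convergence gives
$$
\E\big[g_n\big(e^{\ii W_nF}-e^{-\|F\|^2/2}\big)\big]\to0.
$$
Both limits hold for every choice of $(g_n)$, so \eqref{eq:mean} and \eqref{eq:char} follow by duality.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $m>0$, and let $nm+\sqrt n\,V_n\ge0$ be random variables such that $(V_n^2)$ is uniformly integrable. For each $n$ let $\overline U_n$ and $\widehat U_n$ be the conditional expectations of $V_n$ given a smaller and a larger $\sigma$-algebra. Put $\overline\psi_n=nm+\sqrt n\,\overline U_n$ and $\widehat\psi_n=nm+\sqrt n\,\widehat U_n$. Then $D_n=\E[\widehat\psi_n\log(\widehat\psi_n/\overline\psi_n)]$ satisfies
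$$
0\le D_n\le\frac{\E V_n^2}{m},\qquad D_n-\frac{\E\widehat U_n^2-\E\overline U_n^2}{2m}\to0 .
$$
\end{lemma}

\begin{proof}
Let $\varphi(v)=(1+v)\log(1+v)-v$. This function is convex, $0\le\varphi(v)\le v^2$ on $[-1,\infty)$, and $\varphi(v)\sim v^2/2$ at $0$. By the tower property,
$$
D_n=nm\,\E\varphi\Big(\frac{\widehat U_n}{m\sqrt n}\Big)-nm\,\E\varphi\Big(\frac{\overline U_n}{m\sqrt n}\Big).
$$
The two bounds follow from Jensen's inequality, which also shows that $(\widehat U_n^2)$ and $(\overline U_n^2)$ are uniformly integrable. The function $nm\,\varphi(u/(m\sqrt n))$ is at most $u^2/m$ and tends to $u^2/(2m)$ uniformly on compact sets. This gives the limit.
\end{proof}

\begin{theorem}\label{thm:main}
Let the units be independent with law $P$, and let $s,r\in(0,\infty]$. Suppose $X$ has a rate at $t$ such that
\begin{equation}\label{eq:V}
\mathcal V(t):=\int_\Sigma\frac{\Var\lambda_t(z)}{m_t(z)}\,\nu(dz)<\infty .
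\end{equation}
Then $\TE_n(t)\le\mathcal V(t)$ for all $n$, and
$$
\lim_{n\to\infty}\TE_n(t)=\tfrac12\,\GC^{\rm add}(t).
$$
If the hypothesis holds for almost every $t\in[t_0,T)$ and $\mathcal V$ is integrable there, then the EPT of the pooled processes over $[t_0,T)$ converges to $\frac12\int_{t_0}^T\GC^{\rm add}(t)\,dt$.
\end{theorem}

\begin{proof}
Marks with $m_t(z)=0$ contribute nothing. Fix $z$ with $m=m_t(z)>0$ and $F=\lambda_t(z)\in L^2$. By Observation \ref{obs:pool}, the pooled rate is $nm+\sqrt n\,W_nF$. The variables $(W_nF)^2$ are uniformly integrable, since they converge in law and have the same mean as their limit. Lemma \ref{lem:quad} and \eqref{eq:mean}, applied to each of the two histories, show that the integrand of \eqref{eq:TE} lies between $0$ and $\|F\|^2/m$ and converges to half the integrand of \eqref{eq:GC}. Dominated convergence in $z$, and then in $t$, completes the proof.
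\end{proof}

\begin{Example}
In \cite{ce}, $X$ is a Poisson counting process of rate $m$ and $Y_u=X_{u+\epsilon}$, with path histories and $r<\epsilon$. Given the two histories, the rate is $\lambda_t=(Y_{t-r}-X_{t-})/(\epsilon-r)$. It is additive for the pair, is independent of $\hX$, and has variance $m/(\epsilon-r)$. Thus $\TE_n(t)\to1/(2(\epsilon-r))$.
\end{Example}

\section{Mean-field interaction}\label{sec:mf}

We now allow the units to influence each other during a bounded interval $[0,T]$. Let the unit carry a filtration $(\cF_u)_{0\le u\le T}$ to which $X$ and $Y$ are adapted. Everything before time $0$ is $\cF_0$-measurable, and $\cF_T$ is the full $\sigma$-algebra. Let $N_j$ be finitely many adapted counting processes on $[0,T]$ without common jumps, with bounded predictable intensities $\lambda_j(u)$ under $P$. On $[0,T]$ we suppose that $X=X_0+\sum_jz_jN_j$, where $z_j=0$ is allowed. We take $\nu$ to be counting measure on the set of nonzero $z_j$.

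\begin{definition}
A \emph{smooth mean-field interaction} consists of the following.
\begin{itemize}
\item[1.] A predictable $\mathbb{R}^d$-valued process $h$ with $\E h_u=0$ and $\sup_u\E e^{c|h_u|}<\infty$ for some $c>0$.
\item[2.] Functions $b_j(u,\xi,v)\ge-1$, predictable in $(u,\xi)$ and defined for $v$ in a convex set containing $0$ and the values of $h_u$. They vanish at $v=0$, are of class $C^2$ in $v$, and are uniformly bounded together with their first two derivatives in $v$.
\end{itemize}
\end{definition}

A superscript $i$ will denote evaluation at $\xi_i$. Put $M_u=n^{-1}\sum_ih^i_u$ and $b^i_j(u)=b_j(u,\xi_i,M_u)$, and define $L_n$ by
\begin{equation}\label{eq:L}
\log L_n(u)=\sum_{i,j}\int_0^u\log(1+b_j^i)\,dN_j^i-\sum_{i,j}\int_0^u\lambda_j^ib_j^i\,dv .
\end{equation}
The interacting population has law $Q_n=L_n(T)\,P^{\otimes n}$. By the Girsanov theorem for point processes \cite[Chapter VI]{bremaud}, $Q_n$ is a probability measure under which $N^i_j$ has intensity $\lambda^i_j(1+b^i_j)$.

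A model whose intensities depend on a population average takes this form when $P$ is its McKean--Vlasov limit. Then $1+b_j$ is the ratio of the intensity at the actual average to the intensity at the limiting average. Examples include mean-field Hawkes networks \cite{dfh} with bounded kernels and with firing functions that are bounded above and away from zero and have two bounded continuous derivatives.

With $\beta_j(u)=\nabla_vb_j(u,\xi,0)$, define the \emph{linearized rate}
$$
\Lambda_t(z)=\sum_{j:\,z_j=z}\Big(\lambda_j(t)+\E[\lambda_j(t)\beta_j(t)]\cdot h_t\Big),\qquad m_t(z)=\E\Lambda_t(z).
$$

\begin{theorem}\label{thm:mf}
For a smooth mean-field interaction there is an inner product $\langle\cdot,\cdot\rangle_*$ on $\cH$, equivalent to the original one, such that under $Q_n$ every finite family of variables $W_nF$ converges in law to a centered Gaussian family with covariance $\langle\cdot,\cdot\rangle_*$. Define $\GC_*^{\rm add}$ and $\GC_*^{\rm lin}$ as in Definition \ref{def:GC}, using $\Lambda_t$ and the norm and projections of this inner product. Then for all $s,r\in(0,\infty]$ and almost every $t\in[0,T]$, the TE rate of the pooled processes under $Q_n$ satisfies
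$$
\lim_{n\to\infty}\TE_n(t)=\tfrac12\,\GC_*^{\rm add}(t).
$$
If the $m_t(z)$ are bounded away from zero, the EPT over $[0,T)$ converges to the integral of this limit.
\end{theorem}

In the Gaussian limit, the count of jumps of size $z$ has the fluctuation of $\Lambda_t(z)$ as its drift and $m_t(z)$ as its noise intensity; see \eqref{eq:lin} below. Thus $\GC_*^{\rm lin}$ is the Granger causality rate of the limiting event counts. The expansion of $L_n$ in Step 3 of the proof follows Sznitman \cite{sznitman} and Shiga and Tanaka \cite{st}.

\begin{proof}
For functions of the units, $\E$ refers to $P^{\otimes n}$ and $\E_Q$ to $Q_n$. Put $Z_u=W_nh_u=\sqrt n\,M_u$, $\ell_u=\log L_n(u)$, and $L_n=L_n(T)$. Note that $\sum_{i,j}(b^i_j)^2\le C|Z_u|^2$.

\medskip\noindent\emph{Step 1: moment bounds.}
Let $F$ be $\cF_u$-measurable with $\E e^{c|F|}\le C$, and write $w=W_nF$. We claim that
\begin{equation}\label{eq:four}
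\E_Qw^4\le C\,(1+\E_Q\ell_u^2),
\end{equation}
uniformly in $n$ and $u$. Bernstein's inequality gives
$$
P^{\otimes n}(|w|>x)\le2\exp\big(-c\min(x^2,x\sqrt n)\big).
$$
Also $\E L_n(u)^2\le e^{Cn}$, because $L_n(u)^2$ is an exponential martingale multiplied by $\exp\sum_{i,j}\int_0^u\lambda^i_j(b^i_j)^2dv$. By H\"older's inequality, $\E[L_n(u)w^4;|w|>K\sqrt n]$ is therefore bounded if the constant $K$ is large enough. Having fixed $K$, we can choose $c'>0$ so that $\E[w^4e^{c'w^2};|w|\le K\sqrt n]$ is bounded. At every sample point either $L_n(u)\le e^{c'w^2}$ or $w^4\le(\ell_u/c')^2$, and \eqref{eq:four} follows.

Under $Q_n$, the process $\ell$ is the sum of the drift $\sum_{i,j}\int\lambda^i_j\varphi(b^i_j)\,dv$ and a martingale with predictable variation $\sum_{i,j}\int\lambda_j^i(1+b_j^i)\log^2(1+b_j^i)\,dv$. Both $\varphi(b)$ and $(1+b)\log^2(1+b)$ are at most $b^2$. Hence $\E_Q\ell_u^2$ is bounded in $u$ for each $n$, and
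$$
\E_Q\ell_u^2\le C\int_0^u(1+\E_Q|Z_v|^4)\,dv\le C\int_0^u(1+\E_Q\ell_v^2)\,dv .
$$
Gronwall's lemma yields $\sup_n\E[L_n\log^2L_n]<\infty$. Consequently $(L_n)$ is uniformly integrable under $P^{\otimes n}$, and $\sup_n\E_Q(W_nF)^4<\infty$ for every $F$ as above. These two facts imply that $(L_nW_nF)$ is uniformly integrable under $P^{\otimes n}$.

\medskip\noindent\emph{Step 2: passage to the Gaussian space.}
Let $W$ be the isonormal Gaussian process on $\cH$, on a probability space with measure $\mathsf P$ whose $\sigma$-algebra is generated by $W$. Write $A_n\rightsquigarrow A$ if, under $P^{\otimes n}$,
$$
(A_n,W_nF_1,\dots,W_nF_k)\Rightarrow(A,WF_1,\dots,WF_k)
$$
for every finite family in $\cH$. Linear combinations $\Phi$ of the variables $e^{\ii WF}$ are dense in $L^1(\mathsf P)$, and hence dense in probability. If $\Phi_n$ is the same combination formed with $W_n$, then $A_n\rightsquigarrow A$ implies $A_n-\Phi_n\Rightarrow A-\Phi$. It follows by approximation that finitely many such convergences hold jointly. They are therefore preserved by maps that are almost surely continuous at the limit.

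We further claim that, for either history,
\begin{equation}\label{eq:transfer}
A_n\rightsquigarrow A,\ \ (A_n)\text{ uniformly integrable}\quad\Longrightarrow\quad\E[A_n|S_n]\rightsquigarrow\E_{\mathsf P}[A\,|\,W(\cA)].
\end{equation}
For $A_n=\Phi_n$ this is \eqref{eq:char}. In general, uniform integrability gives $\E|A_n-\Phi_n|\to\E_{\mathsf P}|A-\Phi|$. This limit can be made arbitrarily small, and conditional expectation is a contraction in $L^1$.

\medskip\noindent\emph{Step 3: the limit of $L_n$.}
Let $\chi$ be a smooth function on $\mathbb R$ equal to $\log(1+b)$ for $b\ge-\frac12$. Under $P^{\otimes n}$, the expected number of events at which $b_j^i<-\frac12$ is at most $Cn\int_0^TP^{\otimes n}(|M_u|>c)\,du$, which tends to $0$. So with probability tending to one, \eqref{eq:L} reads
$$
\log L_n=\sum_{i,j}\int_0^T\chi(b^i_j)\,(dN^i_j-\lambda^i_jdu)+\sum_{i,j}\int_0^T\lambda^i_j\big(\chi(b^i_j)-b^i_j\big)\,du .
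$$
Taylor's formula gives
$$
\chi(b^i_j)=\beta^i_j\cdot M+O(|M|^2),\qquad \chi(b^i_j)-b^i_j=-\tfrac12(\beta^i_j\cdot M)^2+O(|M|^3).
$$
Put $B_u=\sum_j\int_0^u\beta_j(dN_j-\lambda_jdv)$ and $\Gamma_u=\sum_j\E[\lambda_j\beta_j\beta_j^{\mathsf T}](u)$. Then $\log L_n-q_n(h)\to0$ in probability, where
$$
q_n(h)=\int_0^TW_nh_u\cdot d(W_nB_u)-\frac12\int_0^T(W_nh_u)^{\mathsf T}\Gamma_u\,W_nh_u\,du .
$$
Indeed, the remainder in the martingale has second moment at most $Cn\int\E|M_u|^4du=O(1/n)$. The other remainder, and the error in replacing an empirical average by $\Gamma_u$, are $O(n^{-1/2})$ in $L^1$.

Choose bounded, centered, predictable step processes $h^{(k)}$ converging to $h$ in $L^2(P\otimes du)$. The martingale isometry and the Cauchy--Schwarz inequality show that $\sup_n\E|q_n(h)-q_n(h^{(k)})|\to0$. For fixed $k$, $q_n(h^{(k)})$ is a fixed quadratic form in finitely many variables $W_nF$. Thus $q_n(h^{(k)})\rightsquigarrow q^{(k)}$, the same form evaluated at $W$. By Fatou's lemma $(q^{(k)})$ is Cauchy in $L^1(\mathsf P)$. Denoting its limit by $q$, we conclude that $L_n\rightsquigarrow L:=e^q$.

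The sum of the Wiener chaoses of orders $0$ and $2$ is closed in $L^1$, and its elements can be diagonalized \cite[Chapters 5 and 6]{janson}. Hence
$$
q=\text{const}+\sum_ka_k\big((We_k)^2-1\big),\qquad \sum_ka_k^2<\infty,
$$
for an orthonormal sequence $(e_k)$. Step 1 gives $\E_{\mathsf P}L=1$, which forces $a_k<\frac12$. Under $\mathsf P_*=L\,\mathsf P$ the $We_k$ are independent centered Gaussians with variances $(1-2a_k)^{-1}$. On their orthogonal complement $W$ is unchanged and independent of them. Since $a_k\to0$, the formula $\langle F,G\rangle_*=\E_{\mathsf P_*}[WF\,WG]$ defines an equivalent inner product. The first assertion now follows from $L_n\rightsquigarrow L$ and uniform integrability.

\medskip\noindent\emph{Step 4: the conditional rates.}
Fix $z$ with $m=m_t(z)>0$, and let $F=\Lambda_t(z)$. For either history, Bayes' formula, Step 1, and \eqref{eq:transfer} give
$$
U_n:=\E_Q[W_nF|S_n]=\frac{\E[L_nW_nF|S_n]}{\E[L_n|S_n]}\rightsquigarrow\E_{\mathsf P_*}[WF\,|\,W(\cA)]=W\Pi^*_{\cA}F,
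$$
where $\Pi^*$ denotes projection in the new inner product. The convergence is joint with that of $L_n$. So the law of $U_n$ under $Q_n$ converges to the law of $W\Pi^*_{\cA}F$ under $\mathsf P_*$. The fourth moments are bounded, whence $\E_QU_n^2\to\|\Pi^*_{\cA}F\|_*^2$.

For almost every $t$ and all $n$, the pooled rate is
\begin{equation}\label{eq:lin}
\sum_i\sum_{j:\,z_j=z}\lambda^i_j(1+b^i_j)=nm+\sqrt n\,(W_nF+\varepsilon_n).
\end{equation}
By Taylor's formula,
$$
|\varepsilon_n|\le Cn^{-1/2}\Big(|Z_t|\sum_j|W_n(\lambda_j\beta_j)(t)|+|Z_t|^2\Big),
$$
so $\E_Q\varepsilon_n^2=O(1/n)$ by Step 1. Lemma \ref{lem:quad} with $V_n=W_nF+\varepsilon_n$ gives the limit of $\TE_n(t)$. The moment bounds are uniform in $t$, so the same lemma gives $\TE_n(t)\le C\sum_z1/m_t(z)$. The last assertion follows by bounded convergence.
\end{proof}

\section{Identification of the additive statistics}\label{sec:id}

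The pooled history does not show which unit produced an event. If events can be moved freely from one unit to another, an additive statistic must assign a fixed value to each of them. In this section $\mu$ is a reference measure on the set of visible times and marks, finite on bounded time intervals. For spike trains it is Lebesgue measure on each window. All conditions concern the law $P$ of one unit.

\begin{definition}
Let $(\zeta,\eta)$ be a history, where $\zeta$ takes values in a measurable commutative semigroup and $\eta$ is a point measure on a set $D$ with $\mu(D)<\infty$. We say that $\eta$ is \emph{regular given} $\zeta$ if the following hold.
\begin{itemize}
\item[1.] $j_0(\zeta):=P(\eta=0|\zeta)>0$ almost surely, and given $\zeta$ the configurations of $k\ge1$ points have a density $j_k(x_1,\dots,x_k|\zeta)$ with respect to $\mu^k$.
\item[2.] $\E\min\{j_0(\zeta),j_1(x|\zeta)\}\ge c$ for $\mu$-almost every $x\in D$.
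\item[3.] $\E(\int g\,d\eta)^2\le C\int g^2d\mu$ for all $g\in L^2(D,\mu)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reg}
If $\eta$ is regular given $\zeta$, then every additive statistic of $(\zeta,\eta)$ has the form $G(\zeta,\eta)=G(\zeta,0)+\int g\,d\eta$ with $g\in L^2(D,\mu)$.
\end{lemma}

\begin{proof}
Put $\Delta(\zeta,\eta)=G(\zeta,\eta)-G(\zeta,0)$, and let $P_\zeta$ be the law of $\zeta$. Consider the measure
$$
j_k(x_1,\dots,x_k|\zeta_0)\prod_{i=1}^kj_1(x_i|\zeta_i)\;P_\zeta^{k+1}(d\zeta_0\cdots d\zeta_k)\,\mu^k(dx).
$$
From these variables we form $k+1$ histories in two ways. In the first, unit $0$ receives all the points $x_1,\dots,x_k$ and the other units receive none. In the second, unit $0$ receives none and unit $i$ receives $x_i$. Because $j_0>0$, both image measures are absolutely continuous with respect to the law of $k+1$ independent histories. The pooled histories coincide, so additivity gives
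$$
\Delta(\zeta_0,\delta_{x_1}+\dots+\delta_{x_k})=\sum_{i=1}^k\Delta(\zeta_i,\delta_{x_i})\quad\text{almost everywhere}.
$$
For almost every $x$ the measure $j_1(x|\zeta)P_\zeta(d\zeta)$ is nonzero, and the case $k=1$ shows that $\Delta(\zeta,\delta_x)$ is almost everywhere equal to a constant $g(x)$ under it. The general case then gives $\Delta(\zeta,\eta)=\int g\,d\eta$ almost surely. Finally,
\[
c\int g^2d\mu\le\E\int\min\{j_0(\zeta),j_1(x|\zeta)\}\,\Delta(\zeta,\delta_x)^2\mu(dx)\le2(1+\mu(D))\,\E G^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:id}
Every additive statistic of a history is linear in each of the following cases.
\begin{itemize}
\item[(a)] The windows are finite, the initial value $\zeta$ is absent or takes finitely many values in $\mathbb{Z}^d$, and the events $\eta$ are regular given $\zeta$.
\item[(b)] The history is an event history, and there is $\rho<1$ such that for all large $\tau$ the events after $t-\tau$ are regular given the earlier events, and the maximal correlation between these two parts is at most $\rho$.
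\item[(c)] The history is an event history $\eta$ which is the sum of the atoms of a Poisson process $\mathcal N$ of finite point measures (clusters), with intensity $R$. Under $R$ the $k$-point clusters have a density with respect to $\mu^k$, the density of one-point clusters is at least $c$, and $\int(\int g\,d\kappa)^2R(d\kappa)\le C\int g^2d\mu$ for all $g\in L^2(\mu)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G$ be additive and centered.

\textit{(Proof of (a).)} The term $\int g\,d\eta$ in Lemma \ref{lem:reg} is linear by condition 3. Put $a(\zeta)=G(\zeta,0)$. Given $\zeta_1,\dots,\zeta_k$, all $k$ units have no events with positive probability. Hence $\sum_ia(\zeta_i)$ is a function of $\sum_i\zeta_i$. Thus $a$ respects every affine relation with integer coefficients among the values of $\zeta$. These values are integer vectors, so such relations span all their real affine relations. Therefore $a$ is affine.

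\textit{(Proof of (b).)} Lemma \ref{lem:reg} gives $G=a_\tau+l_\tau$, where $a_\tau$ is a centered function of the events before $t-\tau$, and $l_\tau$ is a linear statistic of the later events $\eta_\tau$. Then
$$
\|G-\E[G|\eta_\tau]\|=\|a_\tau-\E[a_\tau|\eta_\tau]\|\ge(1-\rho)\|a_\tau\|.
$$
The left side tends to $0$ as $\tau\to\infty$ by martingale convergence, so $l_\tau\to G$.

\textit{(Proof of (c).)} We use two facts from \cite[Chapters 4 and 18]{lp}. By the Mecke equation, an almost sure identity for $\mathcal N$ remains true after adding $R^k$-almost any $k$ clusters. By the chaos expansion, a centered $L^2$ functional whose increment on adding a cluster $\kappa$ is a nonrandom $\gamma(\kappa)$ equals $\int\gamma\,d(\mathcal N-R)$, with $\gamma\in L^2(R)$.

Additivity gives $G(\eta_1)+G(\eta_2)=f(\eta_1+\eta_2)$ for independent copies of $\eta$. Adding $\kappa$ to one copy or to the other, we find that
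$$
G(\eta_1+\kappa)-G(\eta_1)=G(\eta_2+\kappa)-G(\eta_2)
$$
almost surely, for $R$-almost every $\kappa$. By independence both sides equal a nonrandom $\gamma(\kappa)$, so $G=\int\gamma\,d(\mathcal N-R)$.

The lower bound on one-point clusters shows that $g(x)=\gamma(\delta_x)$ belongs to $L^2(\mu)$. Adding $k$ such clusters one at a time gives $G(\eta+\sum_i\delta_{x_i})-G(\eta)=\sum_ig(x_i)$ for $\mu^k$-almost every $(x_i)$. By absolute continuity, $\gamma(\kappa)=\int g\,d\kappa$ for $R$-almost every $\kappa$. Approximate $g$ in $L^2(\mu)$ by bounded functions $g_k$ with bounded time support. The last hypothesis and the Poisson isometry show that $\int g_k\,d\eta\to G$ in $\cH$.
\end{proof}

Combining the three theorems gives the equivalence announced in the Introduction. In the interacting case, note that equivalent norms have the same closed subspaces.

\begin{corollary}\label{cor:equiv}
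Suppose that $\hX$ and $(\hX,\hY)$ each satisfy one of the conditions of Theorem \ref{thm:id}. Then $\TE_n(t)\to\frac12\GC^{\rm lin}(t)$ under the hypotheses of Theorem \ref{thm:main}, and $\TE_n(t)\to\frac12\GC_*^{\rm lin}(t)$ at the times covered by Theorem \ref{thm:mf}.
\end{corollary}

\begin{Example}
The following classes satisfy the conditions of Theorem \ref{thm:id} for both histories.
\begin{itemize}
\item[1.] Suppose a unit consists of finitely many spike trains without common spikes, some possibly hidden, with intensities in $[c,C]$. The visible events have intensities in $[c,C]$ with respect to their own past. On a bounded part $D$ of the windows, given the earlier visible events, we thus have $j_0\ge e^{-C\mu(D)}$ and $j_1\ge ce^{-C\mu(D)}$. Condition 3 follows from the martingale isometry. So (a) holds for finite windows. This includes the mean-field Hawkes networks of Section \ref{sec:mf}.

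\item[2.] Suppose in addition that the intensities depend only on the time and on the events of the preceding $A$ time units. With conditional probability at least some $\varepsilon>0$, the unit is silent on $[t-\tau,t-\tau+A)$ and so forgets its past. Its future can therefore be sampled by tossing an independent $\varepsilon$-coin and using a fixed law on success. Hence $\rho\le\sqrt{1-\varepsilon}$, and (b) holds for infinite windows.

\item[3.] Let $(X,Y)$ be a finite-state process with path histories and $s=r<\infty$. Suppose every state has positive probability at the start of the window, and every permitted transition out of the current state has intensity in $[c,C]$. The estimates of item 1, applied to a suitable initial state for each mark, give (a).

\item[4.] A stationary, subcritical, multivariate linear Hawkes process with positive base rates is a Poisson cluster process \cite{ho} whose clusters have densities. Immigrants without offspring supply the one-point clusters. The inequality $(\int g\,d\kappa)^2\le|\kappa|\int g^2d\kappa$, stationarity, and the finite second moment of the cluster size $|\kappa|$ give the remaining bound. So (c) holds for all windows.
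\end{itemize}
\end{Example}

\begin{Example}\label{ex:doublet}
Corollary \ref{cor:equiv} fails without some such condition. Let $Y$ consist of a unit-rate Poisson background and an independent unit-rate Poisson stream of doublets, each being two spikes exactly one time unit apart. Let $D_t$ count the doublets completed in $[t-1,t)$. Given $Y$, let $X$ be Poisson with rate $1+D_t$. Take event histories with $r\ge2$.

Theorem \ref{thm:id}(c) gives $\cA_X=\cL_X$. In a pooled train, two spikes at distance exactly one almost surely form a doublet, so $D_t\in\cA_{XY}$. On the other hand, the independent background spikes of $X$ and $Y$ give $\|D_t-\int g\,d\eta\|^2\ge\int g^2d\mu$, while $\|\int g\,d\eta\|^2\le C\int g^2d\mu$. Since $D_t$ is not constant, $D_t\notin\cL_{XY}$. Therefore
$$
\lim_{n\to\infty}\TE_n(t)=\tfrac12\GC^{\rm add}(t)>\tfrac12\GC^{\rm lin}(t).
$$
\end{Example}

\section{Application: randomly lagged Poisson point process}\label{sec:lag}

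The next model combines the thinning, random lagging, and superposition proposed for study in \cite{ce}. We write $\widehat f(\theta)=\int e^{\ii\theta u}f(u)\,du$.

\begin{corollary}\label{cor:lag}
Let the source be a Poisson process of rate $n$ on $\mathbb R$. To form the destination, retain each point independently with probability $p\in(0,1)$, delay the retained points by independent times with density $f\in L^2(0,\infty)$, and add an independent Poisson process of rate $n\alpha$, where $\alpha>0$. For event histories with $s=r=\infty$,
\begin{equation}\label{eq:lag}
\lim_{n\to\infty}\TE_n(t)=-\frac1{4\pi}\int_{-\infty}^\infty\log\left(1-\frac{p^2|\widehat f(\theta)|^2}{p+\alpha}\right)d\theta .
\end{equation}
\end{corollary}

\begin{proof}
The system is the sum of $n$ independent copies of the case $n=1$, which we take as the unit. Put $m=p+\alpha$ and $H(u)=1-p\int_0^uf$. Let $\cG_t$ record both pasts and the matching between their points. The source points $y<t$ not yet matched form a Poisson process of intensity $H(t-y)$, and the intensity of $X$ is
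$$
\lambda_t=\alpha+\sum_{y\text{ unmatched}}\frac{pf(t-y)}{H(t-y)} .
$$
It has mean $m$ and variance at most $p^2\|f\|_2^2/(1-p)$, and it is $L^2$-continuous by continuity of translations. The clusters are single source points, single destination points, and pairs with density $pf(x-y)$. So Theorem \ref{thm:id}(c) applies. As $X$ is Poisson, $\Pi_{\cA_X}\lambda_t=0$, and the limit is $\|\Pi_{\cL_{XY}}\lambda_t\|^2/(2m)$.

What remains is a classical prediction calculation. Let $\widetilde X,\widetilde Y$ be the centered processes, and put
$$
K_u=p\int f(u-v)\,d\widetilde Y_v,\qquad dV_u=d\widetilde X_u-K_u\,du .
$$
Then $dV$ is uncorrelated with $Y$ and has spectral density $m-p^2|\widehat f|^2\ge m-p^2>0$. The space $\cL_{XY}$ is the orthogonal sum of the linear pasts of $d\widetilde Y$ and $dV$.

Let $w$ be the function in the Hardy space $H^2$ of the upper half-plane with $2\re w=\log(1-p^2|\widehat f|^2/m)$ on the real line. Then $\re w\le0$, and $e^w$ and $e^{-w}$ are bounded. Also $|e^w-1|\le|w|$, so $e^w-1=\widehat g$ for some $g\in L^2(0,\infty)$. The factorization $m|e^w|^2$ of the spectral density gives
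$$
dV_u=dI_u+\Big(\int g(u-v)\,dI_v\Big)du,
$$
where $I$ has orthogonal increments of variance $m\,du$ and the same linear past as $dV$. Projecting $(\widetilde X_{t+\Delta t}-\widetilde X_t)/\Delta t$ and letting $\Delta t\downarrow0$, we obtain
$$
\Pi_{\cL_{XY}}\lambda_t=K_t+\int g(t-v)\,dI_v,\qquad\|\Pi_{\cL_{XY}}\lambda_t\|^2=p^2\|f\|_2^2+m\|g\|_2^2 .
$$
Since $|e^w-1-w|\le|w|^2/2$, the function $e^w-1-w$ lies in $H^1$ and has integral zero. Integrate the identity
$$
|\widehat g|^2=|e^w|^2-1-2\re w-2\re(e^w-1-w)
$$
and apply Plancherel's theorem. This gives $p^2\|f\|_2^2+m\|g\|_2^2=-\frac m{2\pi}\int2\re w\,d\theta$, which proves \eqref{eq:lag}.
\end{proof}

For an exponential lag of mean $1/a$ the limit is $\frac a2\big(1-\sqrt{1-p^2/(p+\alpha)}\big)$. Thus the TE rate saturates although the number of transmitted points per unit time grows without bound.

\section{Application to a reaction network}\label{sec:crn}

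Consider the stationary mass-action network
$$
\emptyset\xrightarrow{\,nc_1\,}\mathrm Y\xrightarrow{\,c_2\,}\emptyset,\qquad \mathrm Y\xrightarrow{\,c_3\,}\mathrm Y+\mathrm X,\qquad \mathrm X\xrightarrow{\,c_4\,}\emptyset ,
$$
with all $c_i>0$. Its scaled copy numbers converge to a Gaussian diffusion whose information rate is $\frac12\big(\sqrt{c_2^2+c_2c_3}-c_2\big)$; see \cite{tw} and \cite[Table I]{moor}. The reaction-based approximation of \cite{mz,moor} replaces $c_3$ by $2c_3$. The following corollary shows that this prediction is the exact limit of the TE rate.

\begin{corollary}
For the copy numbers in this network, with path histories and $s=r=\infty$,
$$
\lim_{n\to\infty}\TE_n(t)=\tfrac12\Big(\sqrt{c_2^2+2c_2c_3}-c_2\Big).
$$
\end{corollary}

\begin{proof}
The system is the sum of $n$ independent copies of the case $n=1$. Downward jumps of $X$ have rate $c_4X_{t-}$. This is a function of $\hX$, so they contribute nothing to \eqref{eq:TE}. Upward jumps have rate $c_3Y_{t-}$. The history $\hX$ determines the past birth times of the X molecules. It is in turn determined by these times and by the lifetimes, which are independent of $Y$ and of the births. For every $n$ we may therefore replace the destination by the process of births, with its event history.

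The births caused by one Y molecule form a cluster. Its size is geometric, its points have a density, and one-point clusters occur at a constant positive rate. Hence Theorem \ref{thm:id}(c) applies to the births. The rate $c_3Y_{t-}$ is itself additive for the joint history. By Theorem \ref{thm:main} the limit is $c_3^2e/(2m)$, where $m=c_1c_3/c_2$ and $e$ is the mean square error of the best linear estimate of $Y_t$ from past births in one unit.

The covariance of $Y$ is $(c_1/c_2)\exp(-c_2|u|)$. The birth measure is $c_3Y_u\,du$ plus a white noise of intensity $m$ that is uncorrelated with $Y$. Since $e$ depends only on covariances, it is the positive root of the stationary Kalman--Bucy equation
$$
2c_1-2c_2e-c_3^2e^2/m=0.
$$
Thus $x=c_3^2e/m$ solves $x^2+2c_2x=2c_2c_3$, and the limit is $x/2$.
\end{proof}

\section{Conclusion}

Under the hypotheses of Theorems \ref{thm:main} and \ref{thm:mf}, the TE between large populations is a Gaussian quantity. Its value is decided by the statistics that survive pooling. These include the separate counts of each type of jump, which accounts for the discrepancy observed in reaction networks, and they can include precisely timed patterns, as in Example \ref{ex:doublet}. Three matters are left open.

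The proof of Lemma \ref{lem:cond} uses weak compactness and gives no rate of convergence.

\begin{Question}
For independent spike trains with intensities bounded above and below, and finite windows, is $\TE_n(t)-\frac12\GC^{\rm lin}(t)=O(1/n)$?
\end{Question}

A pure random lag conserves points, so there are no one-point clusters of the destination and Theorem \ref{thm:id}(c) does not apply.

\begin{Question}
Does \eqref{eq:lag} remain valid for $p=1$ and $\alpha=0$?
\end{Question}

Finally, the proof of Theorem \ref{thm:mf} compares the population with independent units, and its constants grow with the time horizon.

\begin{Question}
Does the conclusion of Theorem \ref{thm:mf} hold, with infinite windows, for a stationary mean-field population whose limiting dynamics has a globally stable equilibrium?
\end{Question}

\end{document}
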